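\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}
\title{Minimax-Optimal Device Scheduling for Over-the-Air Federated Learning with Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the order of the best optimality gap attainable by differentially private over-the-air federated learning (DP-OTA-FL) under the Polyak-{\L}ojasiewicz condition, for every profile of channel gains, power limits and per-round privacy levels. The bound of Yan, Wang, Pan and Chai for this setting has two error floors, one from the unscheduled devices and one from channel noise. We give a progressive scheduling scheme, PS-DPOTAFL, which admits weaker devices as the target accuracy tightens and aggregates the gradients modulo a self-tuning range. It has neither floor and converges linearly under the same constraints. The number of rounds it needs is an explicit integral of the partial sums of the sorted device amplitudes. In high dimension, we prove a converse that matches this integral up to universal constants. The converse allows arbitrary scheduling, nonlinear coding with memory and feedback, artificial noise, and multiple local steps.
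\end{abstract}

\section{Introduction}
In federated learning (FL) \cite{mcmahan}, edge devices keep their data and send only model updates to a base station (BS), which combines them into a shared model. Two difficulties remain in a wireless network. The updates are expensive to upload, and they reveal information about the data.

Over-the-air FL (OTA-FL) addresses the first difficulty by letting the channel add simultaneous transmissions \cite{nazer,amiri}. The receiver noise then helps with the second, since it provides differential privacy (DP) \cite{dwork} when each received signal is weak enough. The combination is known as DP-OTA-FL.

The early designs \cite{seif,koda,liu} align all gradients at one received amplitude, which the weakest device limits. Yan, Wang, Pan and Chai \cite{yan} proposed S-DPOTAFL, which leaves out $j$ of the $N$ devices and aligns the others at a larger amplitude $\theta$. For a $\zeta$-smooth loss on $\R^d$ with Polyak-{\L}ojasiewicz (PL) constant $\varrho$, their main theorem bounds the optimality gap by a geometrically decaying term plus the floor
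\begin{equation}\label{old}
\frac{\varpi_0^2}{2\varrho}\left[\frac{4j^2}{N^2}+\frac{d\sigma^2}{(N-j)^2\theta^2}\right],
\end{equation}
where $\varpi_0$ bounds the gradients and $\sigma^2$ is the noise variance. The extension to local steps in \cite{yanj} has a similar floor. With a tuned learning rate, the theory of biased stochastic gradient descent \cite{ajalloeian} multiplies the second term of (\ref{old}) by $\tilde O(\kappa/T)$, where $\kappa=\zeta/\varrho$ and $T$ is the number of rounds. The first term remains. Later designs use randomized scheduling \cite{sun} or account for heterogeneous availability \cite{xiang}. On the converse side, \cite{jmt,jha} study convex optimization over Gaussian channels with one device or with equal power limits. For PL losses, the lower bound of \cite{yue} concerns exact gradients. The stochastic bounds of \cite{masiha,ou} use an oracle designed to withhold coordinates, and the compression bounds of \cite{huang} use a prescribed compressor. They do not cover devices that compute exact gradients and code them freely.

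These works leave open whether the tradeoff in (\ref{old}) is inherent, and how the individual devices limit learning. We answer both questions. Let $A_n$ be the sum of the $n$ smallest amplitudes that the devices can deliver under their power and privacy constraints, and let $\varpi$ bound the dissimilarity of the gradients. We show that reducing the gap from $\Delta$ to order $\delta$ takes on the order of
\begin{equation}\label{J}
\begin{aligned}
J(\delta)&=\kappa\int_\delta^\Delta\left(1+\frac{d\sigma^2}{A_{n(x)}^2}\right)\frac{dx}{x},\\
n(x)&=\left\lceil\frac{N\sqrt{\varrho x}}{2\varpi}\right\rceil,
\end{aligned}
\end{equation}
rounds. A progressive scheduling scheme, PS-DPOTAFL, attains this in every dimension (Theorem \ref{upper}). In high dimension, no admissible protocol does better (Theorem \ref{lower}). In particular, the gap decays exponentially in $T$, whereas the bounds above stall or decay as $1/T$.

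Several ingredients come from earlier work. Enlarging the set of gradients as the error shrinks appears in \cite{friedlander,reisizadeh}, and modulo arithmetic for over-the-air sums in \cite{nazer,jha}. The closest encoder is that of Bonawitz \emph{et al.} \cite{bonawitz} for secure aggregation, which combines a random rotation, modular wrapping and a range tuned by circular statistics. Adaptive ranges are also used in quantized control \cite{brockett}. Our hard instance uses hidden chains and soft projections \cite{carmon}, smooth progress indicators \cite{arjevani}, geometrically shrinking links \cite{yue}, and the splitting of a chain among devices \cite{shamir}. What we add is the law (\ref{J}), a decoder and potential function that tolerate wrap-around errors without a logarithmic loss, and a PL chain in which every link forces a chosen group of devices to convey $\Omega(d)$ bits.

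\section{System Model and Preliminaries}
The system consists of $N$ devices and a curious BS. In round $t$, device $k$ corrects its channel phase and sends $\bm x_k^t\in\R^d$ with $\|\bm x_k^t\|^2\le P_k$. All norms are Euclidean. The BS receives
\begin{equation}
\bm y(t)=\sum_{k=1}^N|h_k|\bm x_k^t+\bm r(t),
\end{equation}
where the gains $|h_k|>0$ are fixed and known, and the vectors $\bm r(t)\sim\mathcal N(0,\sigma^2\mathbf I_d)$ are independent. The downlink is error free. This is the channel model of \cite{yan}.

\subsection{Federated Learning}
The dataset of device $k$ defines a differentiable local loss $L_k:\R^d\to\R$. Starting from a given model $\bm m_0$, the system seeks to minimize
\begin{equation}
L(\bm m)=\frac1N\sum_{k=1}^NL_k(\bm m),
\end{equation}
whose minimum value is $L^*$. If $\bm m^T$ is the output after $T$ rounds, the optimality gap is $\E[L(\bm m^T)-L^*]$.

\subsection{Differential Privacy}
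We use Gaussian DP, which describes the protection given by channel noise exactly. Let $\Phi$ be the standard normal distribution function.

\begin{definition}[Gaussian DP \cite{dong}]
Two laws $\mathsf P,\mathsf P'$ are $\mu$-close if $\mathsf P(E)\le\Phi(\Phi^{-1}(\mathsf P'(E))+\mu)$ for every event $E$, and the same holds with $\mathsf P,\mathsf P'$ exchanged.
\end{definition}

We need the following standard facts \cite{dong}.
\begin{itemize}
\item[F1.] $\mathcal N(\bm a,\sigma^2\mathbf I_d)$ and $\mathcal N(\bm a',\sigma^2\mathbf I_d)$ are $\mu$-close exactly when $\|\bm a-\bm a'\|\le\mu\sigma$.
\item[F2.] Closeness parameters add along a sequence of laws, and closeness is preserved by mixing with common weights.
\item[F3.] If $\mathsf P,\mathsf P'$ are $\mu$-close, then $\E_{\mathsf P'}[(d\mathsf P/d\mathsf P')^2]\le\e^{\mu^2}$.
\end{itemize}
Moreover, $\mu$-closeness gives $(\epsilon,\xi)$-DP with $\xi=\Phi(\mu/2-\epsilon/\mu)-\e^\epsilon\Phi(-\mu/2-\epsilon/\mu)$. The privacy constraint imposed in \cite{yan} corresponds to $\mu=\epsilon/\sqrt{2\ln(1.25/\xi)}$ in each round.

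\begin{definition}[Admissible protocol]\label{adm}
In round $t$, all parties know a public random seed and $\bm y(1),\dots,\bm y(t-1)$. Device $k$ evaluates $(L_k,\nabla L_k)$ at up to $Q$ points, each a function of this public information and of all its earlier evaluations. Its signal is any function of the same data and of fresh private randomness, which is then discarded. For all differentiable losses and all values of the public information, we require that
\begin{enumerate}
\item $\|\bm x_k^t\|^2\le P_k$;
\item replacing $L_k$ alone changes the law of $\bm y(t)$ to a $\mu_k$-close law.
\end{enumerate}
The output $\bm m^T$ is a function of the seed and $\bm y(1),\dots,\bm y(T)$.
\end{definition}

Privacy is thus required against a change of the whole local loss. This is also the sensitivity to which \cite[Lemma 1]{yan} is calibrated. The two constraints enter our results only through the amplitudes
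\begin{equation}
a_k=\min\left\{|h_k|\sqrt{P_k},\ \frac{\mu_k\sigma}{2}\right\}.
\end{equation}
We label the devices so that $0<a_1\le\dots\le a_N$ and put $A_n=a_1+\dots+a_n$.

\section{DP-OTA-FL with Progressive Device Scheduling}
PS-DPOTAFL uses the constants $\varpi,\zeta,\varrho,\Delta$ of Assumptions \ref{a1}--\ref{a3} below, the number $\tau=10^{-4}$, and a universal constant $c_0\in(0,1)$ fixed in Appendix \ref{appA}. It does not need to know $T$. Iteration $i=0,1,\dots$ has the following steps.

\emph{Scheduling:} The target gap is $\delta_i=\Delta\e^{-c_0i/\kappa}$. With $n_i=n(\delta_i)$ from (\ref{J}), the scheduled set, the alignment coefficient and the number of rounds in the iteration are
\begin{equation}\label{sched}
\mathcal K_i=\{n_i,\dots,N\},\ \ \nu_i=\frac{A_{n_i}}{7\sqrt d},\ \ R_i=\left\lceil\frac{\sigma^2}{\tau\nu_i^2}\right\rceil.
\end{equation}
A weak device therefore stays silent until its absence would matter at the current target. Since $\Delta\le\varpi^2/\varrho$, we have $|\mathcal K_i|>N/2$.

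\emph{Encoding:} The BS broadcasts the model $\bm m_i$ and a range $b_i$. Put $\gamma_i=\sqrt{\varrho\delta_i}/\tau$, and start with $b_0=\gamma_0$. The seed supplies a fresh uniformly distributed orthogonal matrix $\mathbf O_i$ and an independent $\beta_i\in[0,1]$ with density $2(1-\beta)$. Each device $k\in\mathcal K_i$ computes $\bm g_k=\nabla L_k(\bm m_i)$ and its projection $\hat{\bm g}_k$ onto the centered ball of radius $B_i=3(\varpi+b_i)$. In each of the $R_i$ rounds it sends
\begin{equation}\label{enc}
\bm x_k^t=\frac{\nu_i}{|h_k|}\bm p_k,\qquad
\bm p_k=\left[\frac{\beta_i\sqrt d}{|\mathcal K_i|b_i}\mathbf O_i\hat{\bm g}_k\right]_{2\pi},
\end{equation}
where $[\cdot]_{2\pi}$ reduces each coordinate modulo $2\pi$ to $[-\pi,\pi)$.

\emph{Decoding:} Let $\bm\psi$ be the average of the $R_i$ received vectors divided by $\nu_i$, and let $\bar{\bm g}=|\mathcal K_i|^{-1}\sum_{k\in\mathcal K_i}\hat{\bm g}_k$. Then
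\begin{equation}\label{phase}
\bm\psi\equiv\frac{\beta_i\sqrt d}{b_i}\mathbf O_i\bar{\bm g}+\mathcal N(0,\sigma_i^2\mathbf I_d)\pmod{2\pi},
\end{equation}
where $\sigma_i^2=\sigma^2/(R_i\nu_i^2)\le\tau$. Wrapping of the individual signals has no effect on (\ref{phase}). Applying the sine coordinatewise, the BS forms
\begin{equation}
\bm w_i=\frac{\mathbf O_i^{\mathrm T}\sin\bm\psi}{\sqrt d},\qquad q_i=\frac1d\sum_{l=1}^d(1-\cos\psi_l).
\end{equation}
Note that $\|\bm w_i\|\le1$ and $0\le q_i\le2$.

\emph{Update:} The BS sets
\begin{align}
\bm m_{i+1}&=\bm m_i-\frac{\tau b_i}{\zeta}\bm w_i,\label{upm}\\
b_{i+1}^2&=b_i^2+\tau\left(q_ib_i^2-\frac{b_i^2-\gamma_i^2}{80}\right).\label{upb}
\end{align}
On average, the range grows when the aggregate is too large for it. Since $\gamma_i$ decreases, induction gives $b_i\ge\gamma_i$ for all $i$. The output $\bm m^T$ is the latest model available after $T$ rounds.

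\section{Privacy and Convergence Analysis and Minimax Formulation}
We first check the constraints and bound the optimality gap. We then compare the scheme with all admissible protocols. The letters $c$ and $C$ denote positive universal constants, which may differ between statements.

\subsection{Privacy and Convergence Analysis}
\subsubsection{Assumptions}
The losses satisfy the following conditions.

\begin{assumption}\label{a1}
For all $k$ and $\bm m$, $\|\nabla L_k(\bm m)-\nabla L(\bm m)\|\le\varpi$.
\end{assumption}

\begin{assumption}\label{a2}
For all $\bm m,\bm m'$,
\[
L(\bm m')\le L(\bm m)+\langle\nabla L(\bm m),\bm m'-\bm m\rangle+\tfrac\zeta2\|\bm m'-\bm m\|^2 .
\]
\end{assumption}

\begin{assumption}\label{a3}
For all $\bm m$, $\|\nabla L(\bm m)\|^2\ge2\varrho(L(\bm m)-L^*)$, where $0<\varrho\le\zeta$. Moreover, $L(\bm m_0)-L^*\le\Delta\le\varpi^2/\varrho$.
\end{assumption}

Smoothness and the PL inequality concern only the global loss, as in \cite{yan}. The gradient bound $\|\nabla L_k\|\le\varpi_0$ of \cite{yan} implies Assumption \ref{a1} with $\varpi=2\varpi_0$ wherever it holds, and Theorem \ref{upper} uses Assumption \ref{a1} only at the broadcast models. That bound also gives $L(\bm m_0)-L^*\le\varpi_0^2/(2\varrho)$, so the condition on $\Delta$ adds no restriction.

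\subsubsection{Privacy analysis}
The following lemma needs no assumption on the losses.

\begin{lemma}\label{priv}
PS-DPOTAFL is admissible with $Q=1$.
\end{lemma}
\begin{IEEEproof}
Wrapping never increases the absolute value of a coordinate. Since $|\mathcal K_i|>N/2$,
\[
\|\bm p_k\|\le\sqrt d\,\min\left\{\pi,\ \frac6N+\frac{6\varpi}{Nb_i}\right\}.
\]
If $n_i\ge2$, then $N\sqrt{\varrho\delta_i}/(2\varpi)>n_i-1\ge n_i/2$, and $b_i\ge\gamma_i$ gives $\varpi/(Nb_i)\le\tau/n_i$. If $n_i=1$, we use $\pi<7$. In both cases $\|\bm p_k\|\le7\sqrt d/n_i$. Hence, for $k\in\mathcal K_i$,
\[
|h_k|\,\|\bm x_k^t\|\le A_{n_i}/n_i\le a_{n_i}\le a_k .
\]
This gives the power constraint. Given the public information, replacing $L_k$ moves the mean of $\bm y(t)$ by at most $2a_k\le\mu_k\sigma$, so F1 gives the privacy constraint. Unscheduled devices send nothing.
\end{IEEEproof}

\begin{remark}
As in \cite{yan}, the guarantee is per round. Over $T$ rounds it composes to $\sqrt T\mu_k$ \cite{dong}, exactly as for S-DPOTAFL. We do not claim a vanishing gap under a fixed total privacy budget.
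\end{remark}

\subsubsection{Convergence analysis}
The function $J$ in (\ref{J}) is a continuous decreasing bijection from $(0,\Delta]$ onto $[0,\infty)$. Let $G=J^{-1}$.

\begin{theorem}\label{upper}
Under Assumptions \ref{a1}--\ref{a3}, for every $d$, $N$, $T$ and every profile $a_1,\dots,a_N$, PS-DPOTAFL satisfies
\begin{equation}
\E[L(\bm m^T)-L^*]\le C\,G(T/C).
\end{equation}
The expectation is over the channel noise and the seed.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{appA}.
\end{IEEEproof}

The first term of the integrand in (\ref{J}) is the cost of noiseless gradient descent. The second is the cost of hearing the weakest group that is large enough to shift the average gradient by order $\sqrt{\varrho x}$. The next result makes the comparison with (\ref{old}) explicit.

\begin{corollary}\label{cor}
For all $T>0$,
\begin{equation}\label{lin}
G(T)\le\Delta\exp\left(-\frac{T}{\kappa(1+d\sigma^2/a_1^2)}\right).
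\end{equation}
Furthermore, for every $0\le j<N$,
\begin{equation}\label{poly}
G(T)\le\max\left\{\Delta\e^{-\frac{T}{2\kappa}},\frac{16\varpi^2j^2}{\varrho N^2},\frac{32\kappa\varpi^2d\sigma^2}{\varrho N^2a_{j+1}^2T}\right\}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
The bound (\ref{lin}) follows from $A_n\ge a_1$. Let $\delta$ be the right side of (\ref{poly}). We may assume $\delta<\Delta$. For $x\in[\delta,\Delta]$ we have $n(x)\ge N\sqrt{\varrho x}/(2\varpi)\ge2j$, so
\[
A_{n(x)}\ge(n(x)-j)a_{j+1}\ge\frac{N\sqrt{\varrho x}}{4\varpi}a_{j+1}.
\]
Integration gives
\[
J(\delta)\le\kappa\ln\frac\Delta\delta+\frac{16\kappa\varpi^2d\sigma^2}{\varrho N^2a_{j+1}^2\delta}\le T,
\]
and hence $G(T)\le\delta$.
\end{IEEEproof}

Any feasible design of S-DPOTAFL that omits $j$ devices has $\theta\le a_{j+1}$. By (\ref{poly}), a single run of PS-DPOTAFL thus matches, up to constants and at all times, the tuned version of (\ref{old}) for the best fixed schedule. By (\ref{lin}), it also converges linearly to $L^*$, however weak the channels and however strict the per-round privacy levels.

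\subsection{Minimax Problem for Device Scheduling}
The design in \cite{yan} minimizes the upper bound (\ref{old}) over $j$ and $\theta$. We instead minimize the true worst-case gap over all designs:
\begin{equation}
\mathbf P1.\quad\mathcal E^*(T)=\inf_{\text{protocols}}\ \sup_{L_1,\dots,L_N}\E[L(\bm m^T)-L^*].
\end{equation}
The infimum is over the protocols of Definition \ref{adm}, and the supremum is over losses satisfying Assumptions \ref{a1}--\ref{a3}.

\begin{theorem}\label{lower}
There are universal constants $c,C$ with the following property. Let $N\ge2$, $\kappa\ge C$ and $T,Q\ge1$, and suppose that
\begin{equation}\label{dim}
d\ge C\Lambda\ln(\Lambda NQT),\qquad\Lambda=\kappa\ln\frac{\e\Delta}{G(CT)} .
\end{equation}
Then, for every profile of gains, powers and privacy levels,
\begin{equation}
c\,G(CT)\le\mathcal E^*(T)\le C\,G(T/C).
\end{equation}
The lower bound holds even if $\nabla L$ is required to be $\zeta$-Lipschitz.
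\end{theorem}
\begin{IEEEproof}
The upper bound follows from Lemma \ref{priv} and Theorem \ref{upper}. For the lower bound, see Appendix \ref{appB}.
\end{IEEEproof}

Thus the nested schedule (\ref{sched}), which does not depend on the data, solves $\mathbf P1$ up to constant factors in the gap and in the number of rounds. Data-dependent scheduling and artificial noise cannot improve the order. Neither can local computation, since (\ref{dim}) permits $Q$ to be exponentially large in $d/\Lambda$.

\begin{remark}
We do not determine $\mathcal E^*(T)$ when (\ref{dim}) fails. The converse is for the class in Assumptions \ref{a1}--\ref{a3}; convexity, or $\zeta$-smoothness of every $L_k$, may allow faster rates. The constants in our proofs are very large and have not been optimized.
\end{remark}

\section{Illustrative Results}
We evaluate (\ref{J}) analytically for two profiles; no simulations are reported. Let $\Delta=\varpi^2/\varrho$ and $N\ge4$. Put $\delta_*=4\Delta/N^2$, so that $n(x)=\lceil\sqrt{x/\delta_*}\,\rceil$. All devices are scheduled once the target reaches $\delta_*$.

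First, let $a_k=a(k/N)^p$ for a fixed $p\ge0$. Then $A_n\asymp an^{1+p}/N^p$, with constants depending on $p$. For $\delta_*\le\delta\le\Delta/2$,
\[
J(\delta)\asymp\kappa\ln\frac\Delta\delta+\frac{\kappa d\sigma^2}{N^2a^2}\left(\frac\Delta\delta\right)^{1+p}.
\]
When the second term dominates, the gap decays as $T^{-1/(1+p)}$. A fixed schedule tuned to $T$ gives the same exponent, and Theorem \ref{lower} shows that no coding improves it. For $\delta\le\delta_*$,
\[
J(\delta)=J(\delta_*)+\kappa\left(1+\frac{d\sigma^2}{a_1^2}\right)\ln\frac{\delta_*}{\delta}.
\]
For $\delta\ll\delta_*$, the tuned version of (\ref{old}) needs $j=0$ and order $\kappa(d\sigma^2/a_1^2)\,\delta_*/\delta$ rounds. The factor $\delta_*/\delta$ is therefore replaced by its logarithm.

Second, suppose that $j\le N/4$ devices have amplitude $a_1$ and the others have amplitude $a_N\gg a_1$. Above the level $4j^2\delta_*$ we have $A_{n(x)}\ge n(x)a_N/2$, so the weak devices do not affect the order of $J$. In contrast, $J$ increases by order $\kappa(1+d\sigma^2/(ja_1)^2)$ between $j^2\delta_*$ and $j^2\delta_*/4$. The scheduling floor in (\ref{old}) thus becomes a plateau of finite, known length.

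\section{Conclusion}
Under per-round power and privacy constraints, neither error floor of S-DPOTAFL is inherent. Progressive scheduling with modulo aggregation removes both. Its round complexity (\ref{J}) is order optimal in high dimension for every profile of devices. The low-dimensional case and a design with practical constants remain open.

\appendices
\section{Proof of Convergence}\label{appA}
Fix an iteration $i$ and condition on the past. We drop the index $i$ from $b,\gamma,B,\bm w,q$ and mark quantities at iteration $i+1$ with a prime. Write
\[
\bm g=\nabla L(\bm m_i),\quad f=L(\bm m_i)-L^*,\quad\chi=\min\left\{\frac{\|\bar{\bm g}\|^2}{b^2},1\right\}.
\]

\subsection{Scheduling and Clipping}
We claim that
\begin{gather}
\langle\bm g,\bar{\bm g}\rangle\ge\tfrac15\|\bar{\bm g}\|^2-\tau b\|\bar{\bm g}\|,\label{A1}\\
\|\bm g\|\ge2b\ \Longrightarrow\ \chi=1.\label{A2}
\end{gather}
If $\|\bm g\|\le2\varpi+3b$, no gradient is clipped. The vectors $\bm g_k-\bm g$ of all $N$ devices sum to zero, so
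\[
\|\bar{\bm g}-\bm g\|\le\frac{(n_i-1)\varpi}{|\mathcal K_i|}\le\sqrt{\varrho\delta_i}\le\tau b .
\]
Both claims follow.

If $\|\bm g\|>2\varpi+3b$, clipping multiplies each $\bm g_k$ by at least $B/(\|\bm g\|+\varpi)$. Also $\langle\bm g,\bm g_k\rangle\ge\|\bm g\|(\|\bm g\|-\varpi)$. Hence $\langle\bm g,\bar{\bm g}\rangle\ge B\|\bm g\|/3$. This gives $\|\bar{\bm g}\|\ge B/3\ge b$, and so (\ref{A2}). It also gives (\ref{A1}), because $\|\bm g\|\ge2B/3$ and $\|\bar{\bm g}\|\le B$.

\subsection{The Decoder}
Each coordinate of $\sqrt d\,\mathbf O_i\bar{\bm g}/b$ has the law of $X=Z\|\bar{\bm g}\|/b$, where $\E Z^2=1$ and $\E Z^4=3d/(d+2)\le3$. We have $\min\{X^2,1\}\ge\chi\min\{Z^2,1\}$ and $\min\{Z^2,1\}\ge2Z^2/3-Z^4/9$. Together with Jensen's inequality, these give
\begin{equation}\label{A3}
\chi/3\le\E\min\{X^2,1\}\le\chi .
\end{equation}
Let $\sinc x=(\sin x)/x$. Integration against the density of $\beta_i$ gives
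\[
x\,\E\sin(\beta_ix)=2(1-\sinc x),\quad\E\cos(\beta_ix)=\sinc^2\tfrac x2 .
\]
We use the elementary bounds
\begin{gather*}
2(1-\sinc x)\ge0.3\min\{x^2,1\},\\
0.08\min\{x^2,1\}\le1-\sinc^2\tfrac x2\le\min\{x^2,1\}.
\end{gather*}
For $|x|\le1$ they follow from the alternating Taylor series. For $|x|\ge1$ they follow from $\sinc x\le\sinc1$ and $|\sinc\frac x2|\le\sinc\frac12$.

The Gaussian term in (\ref{phase}) multiplies the means of the sine and the cosine by $\e^{-\sigma_i^2/2}\in[1-\tau/2,1]$. Therefore (\ref{A3}) yields
\begin{gather}
\langle\bar{\bm g},\E\bm w\rangle=b\,\e^{-\sigma_i^2/2}\,\E[2(1-\sinc X)]\ge b\chi/11,\label{A4}\\
\chi/40\le\E q\le\chi+\tau/2.\label{A5}
\end{gather}
By the invariance of the law of $\mathbf O_i$, the vector $\E\bm w$ is fixed by every orthogonal map that fixes $\bar{\bm g}$. Hence $\E\bm w=\lambda\bar{\bm g}$, where we may take $\lambda\ge0$ by (\ref{A4}), and $\lambda\|\bar{\bm g}\|\le1$. Multiplying (\ref{A1}) by $\lambda$ gives
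\begin{equation}\label{A6}
\langle\bm g,\E\bm w\rangle\ge b\chi/55-\tau b .
\end{equation}

\subsection{The Potential}
Assumption \ref{a2}, the updates (\ref{upm})--(\ref{upb}), and (\ref{A5})--(\ref{A6}) give
\begin{align*}
\E f'&\le f-\frac{b^2}{\zeta}\left(\frac{\tau\chi}{55}-\frac{3\tau^2}{2}\right),\\
\E b'^2&\le b^2+\tau b^2\left(\chi+\frac\tau2-\frac1{80}\right)+\frac{\tau\gamma^2}{80}.
\end{align*}
The terms in $\chi$ cancel in $U=f+b^2/(55\zeta)$. Since $1/(4400\tau)\in(2.27,2.28)$ and $\gamma^2=\varrho\delta_i/\tau^2$, we obtain
\begin{equation}\label{A7}
\E U'\le U-\frac{\tau^2b^2}{2\zeta}+\frac{3\delta_i}{\kappa}.
\end{equation}

This decrease is too slow when the range is much too small. To handle that case, put
\[
Y=\varrho U/b^2,\qquad V=\varrho^2U^2/b^2=Y^2b^2 .
\]
Assumption \ref{a2} implies $\|\bm g\|^2\le2\zeta f$, and hence $\sqrt{f'}\le\sqrt f+\tau b/\sqrt{2\zeta}$. From (\ref{upb}),
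\begin{equation}\label{A8}
1+\tau(q-1/80)\le b'^2/b^2\le1+2\tau .
\end{equation}
Thus $\sqrt{U'}\le\sqrt{f'}+b'/\sqrt{55\zeta}\le\sqrt U+b/\sqrt\zeta$. As $\varrho\le\zeta$,
\begin{equation}\label{A9}
V'\le(\sqrt Y+1)^4\,b^4/b'^2 .
\end{equation}
Fix a constant $Y_0\ge3$ such that
\[
(1+Y_0^{-1/2})^4(1-\tau/100)\le1-\tau/200 .
\]
If $Y\ge Y_0$, then $\|\bm g\|^2\ge2\varrho f\ge2(Y-1/55)b^2\ge4b^2$. So $\E q\ge1/40$ by (\ref{A2}) and (\ref{A5}). Using (\ref{A8}) and $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$, we get
\[
\E[b^2/b'^2]\le1-\tau/80+8\tau^2\le1-\tau/100 .
\]
Then (\ref{A9}) gives $\E V'\le(1-\tau/200)V$. If $Y<Y_0$, then (\ref{A8}) and (\ref{A9}) give $V'\le C_1b^2$ with $C_1=2(\sqrt{Y_0}+1)^4$. In both cases,
\begin{equation}\label{A10}
\E V'\le(1-\tau/200)V+C_1b^2 .
\end{equation}

Set $\alpha=\tau^2/(4C_1)$, $c_0=\alpha\tau/400$ and $W=U+\alpha V/\zeta$. Combining (\ref{A7}) and (\ref{A10}),
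\[
\E W'\le W-\frac{2c_0}{\zeta}(b^2+V)+\frac{3\delta_i}{\kappa}.
\]
Since $(b^2+V)/2\ge\sqrt{b^2V}=\varrho U$, we have $b^2+V\ge\varrho U+V/2\ge\varrho W$. Taking full expectations,
\[
\E W_{i+1}\le\left(1-\frac{2c_0}{\kappa}\right)\E W_i+\frac{3\delta_i}{\kappa}.
\]
The choice $b_0^2=\varrho\Delta/\tau^2$ gives $W_0\le C_2\Delta$ for a universal $C_2$, which we take to be at least $3/c_0$. As $\delta_{i+1}\ge(1-c_0/\kappa)\delta_i$, induction yields
\begin{equation}\label{A11}
\E[L(\bm m_i)-L^*]\le\E W_i\le C_2\delta_i .
\end{equation}

\subsection{Counting Rounds}
The function $x\mapsto A_{n(x)}$ is nondecreasing. Therefore
\[
J(\delta_{i+1})-J(\delta_i)\ge c_0\left(1+\frac{d\sigma^2}{A_{n_i}^2}\right)\ge\frac{c_0\tau}{49}R_i .
\]
Let $i$ be the first iteration not completed within $T$ rounds. This index is deterministic, and $\bm m^T=\bm m_i$. Summing the last inequality gives $J(\delta_{i+1})>c_0\tau T/49$. Hence $\delta_i\le\e\,\delta_{i+1}\le\e\,G(c_0\tau T/49)$, and (\ref{A11}) proves Theorem \ref{upper}.\hfill$\blacksquare$

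\section{Proof of the Converse}\label{appB}
By translation, take $\bm m_0=0$. The hard loss is a chain of links. Passing link $j$ requires a hidden direction $\bm u_j$, which is visible only to the stronger devices, and only at points aligned with a key $\bm v_j$. The key is visible only to the weaker devices. It is not needed once the link is passed, so all keys can share one block of at least $d/2$ coordinates.

\subsection{The Chain}
For a unit vector $\bm u$, let $s_{\bm u}(\bm z)=\langle\bm u,\bm z\rangle/\sqrt{1+\|\bm z\|^2}$. Then $|s_{\bm u}|<1$, $\|\nabla s_{\bm u}\|\le1$, and the Hessian of $s_{\bm u}$ is bounded by a universal constant.

\begin{lemma}\label{block}
Let $s_{\bm u}(\bm z)\le1/2$ and $\lambda,w\ge0$. Suppose that $\|\bm z\|\ge1$ or $\lambda\|\bm z\|\le w/6$. With $\rho=\sqrt{1+\|\bm z\|^2}$,
\[
\|\lambda\bm z-w\nabla s_{\bm u}(\bm z)\|\ge\tfrac12\max\{\lambda\|\bm z\|,\ w/\rho^3\}.
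\]
\end{lemma}
\begin{IEEEproof}
The case $\bm z=0$ is immediate. Otherwise, let $\vartheta\in[0,\pi]$ be the angle between $\bm u$ and $\bm z$, and let $H$ be the left side. The vector $\nabla s_{\bm u}(\bm z)$ has radial component $\cos\vartheta/\rho^3$ and a tangential component of length $\sin\vartheta/\rho$. In particular, its norm is at least $\rho^{-3}$.

If $\|\bm z\|<1$, then $\lambda\|\bm z\|\le w/6\le w/(2\rho^3)$, and the triangle inequality suffices. If $\cos\vartheta\le0$, then $H^2\ge\lambda^2\|\bm z\|^2+w^2/\rho^6$. In the remaining case, $0<\cos\vartheta\le\rho/(2\|\bm z\|)\le1/\sqrt2$. The tangential component gives $H\ge w/(\sqrt2\rho)\ge w\cos\vartheta/\rho^3$. The radial component then gives $\lambda\|\bm z\|\le2H$.
\end{IEEEproof}

Write $\bm m=(\bm z_0,\bm z_1,\dots,\bm z_I)$, with $\bm z_0\in\R^{d_0}$ and $\bm z_i\in\R^{d_1}$ for $i\ge1$. Take unit vectors $\bm u_i\in\R^{d_1}$ and $\bm v_i\in\R^{d_0}$, a number $M\ge1$, and scales $\ell_i>0$ with $\ell_{i+1}^2=\e^{-1/M}\ell_i^2$. Then $\sum_{i\ge j}\ell_i^2\le2M\ell_j^2$. Put
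\[
s_i=s_{\bm u_i}(\bm z_i/\ell_i),\quad\tilde s_i=s_{\bm v_i}(\bm z_0/\ell_i),\quad e_i=(\tfrac12-s_i)_+ .
\]
Let $S_{a,b}$ be the step that equals $0$ below $a$, equals $1$ above $b$, and follows the rescaled cubic $3x^2-2x^3$ in between. Its derivative lies in $[0,1.5/(b-a)]$. Let
\[
\varphi(s)=\begin{cases}0.12-3(s-0.1)_+^2,&s\le0.2,\\(\frac12-s)_+^2,&s\ge0.2.\end{cases}
\]
This function is nonincreasing and has a Lipschitz derivative. Define
\begin{align*}
\Gamma_j&=\big(1-S_{0.2,0.3}(s_j)\big)\Big(1-S_{0.01,0.04}\Big(\sum_{i<j}e_i^2\Big)\Big),\\
K_j&=\ell_j^2\,\Gamma_j\,(1+\tilde s_j),\\
D_j&=\ell_j^2\,\Gamma_j\,S_{0.1,0.5}(\tilde s_j)\,(1+s_j),\\
F_0&=\frac{\|\bm z_0\|^2}{12}+\sum_{i=1}^I\left[\frac{(\|\bm z_i\|-\ell_i)_+^2}{2}+200\ell_i^2\varphi(s_i)\right],\\
F&=F_0-\sum_{j=1}^I(K_j+D_j).
\end{align*}
At a given point, call the first index $j$ with $s_j<0.3$ \emph{active}. If $\Gamma_j\ne0$, then $s_j<0.3$ and $s_i>0.3$ for all $i<j$, so $j$ is active. For every other index, $K_j$ and $D_j$ vanish. Being nonnegative and differentiable, they then have zero gradient as well.

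\begin{lemma}\label{chain}
There is a universal constant $C_3\ge2$ such that:
\begin{enumerate}
\item $F\ge4\sum_{i:\,s_i<0.3}\ell_i^2$, $\min F=0$, and $F(0)\le48M\ell_1^2$;
\item $\nabla F$ is $C_3$-Lipschitz, and $\|\nabla K_j\|,\|\nabla D_j\|\le C_3\ell_j$;
\item $F\le C_3M\|\nabla F\|^2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) We have $0\le K_j+D_j\le4\ell_j^2$ and $0\le200\varphi\le24$, and $200\varphi(s)\ge8$ for $s<0.3$. This gives both inequalities. The value $0$ is attained at $\bm z_0=0$, $\bm z_i=\ell_i\bm u_i$.

2) The function $F_0$ is a sum of functions of separate blocks, each with a $C$-Lipschitz gradient. Next, work in the scaled variables $\bm z_0/\ell_j$ and $\bm z_i/\ell_i$, $1\le i\le j$. The separable function $E=\sum_{i<j}e_i^2$ has a $C$-Lipschitz gradient and satisfies $\|\nabla E\|^2\le4E$. Since $S_{0.01,0.04}$ is constant above $0.04$, the gradient of $S_{0.01,0.04}(E)$ is bounded and $C$-Lipschitz, uniformly in $j$. The other factors of $K_j/\ell_j^2$ and $D_j/\ell_j^2$ have the same property, and all factors are bounded. The map to the scaled variables has norm at most $1/\ell_j$. Hence $\nabla K_j$ and $\nabla D_j$ are bounded by $C\ell_j$ and are $C$-Lipschitz. When $\nabla F$ is compared at two points, at most two indices $j$ contribute. This proves the claim.

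3) Let $j$ be the active index. If there is none, put $j=I+1$ and interpret $\ell_j$ as $0$. Regard $F$ as a function of the norms $\|\bm z_i\|$ and of the variables $s_i,\tilde s_i$, and let $w_i=-\ell_i^{-2}\,\partial F/\partial s_i$. Then
\[
\nabla_{\bm z_i}F=\ell_i\left[\lambda_i\frac{\bm z_i}{\ell_i}-w_i\nabla s_{\bm u_i}\!\left(\frac{\bm z_i}{\ell_i}\right)\right],
\]
where $\lambda_i=(1-\ell_i/\|\bm z_i\|)_+$. The weights satisfy the following bounds.
\begin{itemize}
\item For $i<j$, $w_i\ge400e_i$, because $\Gamma_j$ is nondecreasing in $s_i$.
\item For $i>j$, $w_i=-200\varphi'(s_i)\ge0$.
\item If $s_j\in[0.2,0.3)$, then $w_j\ge80-4\cdot15=20$.
\item If $s_j<0.2$, then $w_j\ge\Gamma_jS_{0.1,0.5}(\tilde s_j)\ge0$.
\end{itemize}
Moreover, $w_i=0$ whenever $s_i>1/2$. Lemma \ref{block}, with the cases $\|\bm z_i\|\le2\ell_i$ and $\|\bm z_i\|>2\ell_i$ treated separately, therefore gives for every $i\ge1$
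\begin{equation}\label{B1}
\|\nabla_{\bm z_i}F\|\ge c\max\{(\|\bm z_i\|-\ell_i)_+,\ \ell_i\min\{w_i,1\}\}.
\end{equation}
Consequently,
\begin{equation}\label{B2}
\sum_{i=1}^I(\|\bm z_i\|-\ell_i)_+^2+\sum_{i<j}\ell_i^2e_i^2\le C\|\nabla F\|^2 .
\end{equation}

We next show that $\ell_j\le C\|\nabla F\|$ when $j\le I$. If $\sum_{i<j}e_i^2>0.01$, this follows from (\ref{B2}). If $s_j\ge0.2$, it follows from (\ref{B1}). Otherwise $\Gamma_j=1$. If in addition $\tilde s_j\ge1/2$, then $w_j\ge1$ and (\ref{B1}) applies again. If $\tilde s_j<1/2$, then
\[
\nabla_{\bm z_0}F=\ell_j\left[\frac{\bm z_0}{6\ell_j}-w\nabla s_{\bm v_j}\!\left(\frac{\bm z_0}{\ell_j}\right)\right]
\]
with $w\ge1$, and Lemma \ref{block} gives $\|\nabla_{\bm z_0}F\|\ge\ell_j/12$.

Finally, part 2) gives $\|\bm z_0\|/6\le\|\nabla F\|+C\ell_j\le C\|\nabla F\|$. Since $\varphi(s_i)=e_i^2$ for $i<j$, (\ref{B2}) yields
\[
F\le F_0\le C\|\nabla F\|^2+48M\ell_j^2\le CM\|\nabla F\|^2 .
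\]
\end{IEEEproof}

\subsection{The Local Losses}
Take the constant $C$ of Theorem \ref{lower} large enough, in particular $C\ge12800C_3^2$. Let $\delta=G(CT)$ and $M=\kappa/(2C_3^2)\ge1$. For the rest of this appendix, set
\begin{gather*}
\delta_j=\Delta\e^{-j/M},\quad n_j=n(\delta_j),\quad\ell_j=\frac{\sqrt{\varrho\delta_j}}{3\zeta},\\
I_0=\lceil M\ln(\Delta/\delta)\rceil,\quad I=I_0+\lfloor M\rfloor,\\
d_1=\lceil800\ln(8INQT)\rceil,\quad d_0=d-Id_1 .
\end{gather*}
Then $I\le\Lambda$, and (\ref{dim}) gives $d_0\ge d/2\ge d_1$. Also $n_j\le\lceil N/2\rceil\le2N/3$. Define
\[
L_k=\frac{\zeta}{C_3}\Bigg[F_0-\sum_{j:\,k\le n_j}\frac{N}{n_j}K_j-\sum_{j:\,k>n_j}\frac{N}{N-n_j}D_j\Bigg].
\]
The average of these losses is $L=\zeta F/C_3$. By Lemma \ref{chain}, $\nabla L$ is $\zeta$-Lipschitz, $L^*=0$, $\|\nabla L\|^2\ge2\varrho L$, and $L(0)\le8\Delta/(3C_3^3)\le\Delta$. At a point with active index $j$,
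\[
\|\nabla L_k-\nabla L\|\le\max\left\{\frac N{n_j},3\right\}\frac{\sqrt{\varrho\delta_j}}{3}\le\varpi .
\]
At a point with no active index, the difference is zero. So Assumptions \ref{a1}--\ref{a3} hold for all choices of the vectors $\bm u_i,\bm v_i$. Lemma \ref{chain} also shows that if $s_i\le0.1$ for all $i\ge I_0$, then
\begin{equation}\label{B3}
L\ge\frac{4\zeta}{C_3}\cdot\frac{M\ell_{I_0}^2}{\e}\ge c\,\delta .
\end{equation}

\subsection{An Auxiliary Run}
Fix an admissible protocol. Draw all $\bm u_i,\bm v_i$ independently and uniformly from their unit spheres. Divide the rounds into consecutive windows $j=1,\dots,I_0$ of lengths
\[
T_j=1+\left\lfloor\frac{d_0\sigma^2}{1600A_{n_j}^2}\right\rfloor\ge\frac1{6400}\left(1+\frac{d\sigma^2}{A_{n_j}^2}\right).
\]
Since $A_{n(x)}\ge A_{n_j}$ on $[\delta_j,\delta_{j-1}]$, we have $\sum_{j\le I_0}T_j\ge MJ(\delta)/(6400\kappa)\ge T$. The windows thus cover all rounds, and we cut them off at round $T$.

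Let $L_k^{(j)}$ be obtained from $L_k$ by replacing $s_i$ with $0$ for all $i\ge j$ and deleting $D_j$. This makes $\Gamma_i$ identically zero for $i>j$. Hence $L_k^{(j)}$ depends only on $(\bm u_i,\bm v_i)_{i<j}$ and, if $k\le n_j$, on $\bm v_j$.

Call a point \emph{$(k,i)$-safe} if $s_l\le0.1$ for all $l\ge i$ and, in the case $k>n_i$, also $\tilde s_i\le0.1$. At such a point, $L_k$ and $L_k^{(j)}$ have the same value and gradient for every $j\ge i$. Indeed, $\varphi$ is constant on $(-\infty,0.1]$. The terms $K_l,D_l$ with $l>i$ vanish to first order in both functions, and those with $l<j$ are unchanged. This leaves $l=i=j$. There $K_j$ is locally independent of $s_j$, and $D_j$ occurs only for $k>n_j$, in which case it vanishes to first order.

Define an auxiliary run with the same seed, channel noise and private randomness as the true run. In a round of window $j$, device $k$ acts as the protocol prescribes for the loss $L_k^{(j)}$ and the received vectors so far, recomputing its earlier evaluations with this loss. The auxiliary run \emph{fails} if a new query of some device $k$ in some window $j$ is not $(k,j)$-safe, or if the output has $s_l>0.1$ for some $l\ge I_0$.

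Suppose that it does not fail. By the preceding agreement and induction over the queries, all evaluations, including the recomputed ones, equal those of the true run. The two runs then have the same received vectors and the same output, and (\ref{B3}) applies to this output.

\subsection{The Failure Probability}
For a uniform unit vector $\bm u\in\R^n$ and a fixed $\bm z$, the spherical cap bound \cite[Lemma 2.2]{ball} states that $\Pr[\langle\bm u,\bm z\rangle>0.1\|\bm z\|]\le\e^{-n/200}$. The same bound then holds for the event $s_{\bm u}(\bm z)>0.1$.

Up to the end of window $j$, the auxiliary run is independent of $(\bm u_l)_{l\ge j}$. A failure caused by some $s_l$ therefore has probability at most
\[
I(NQT+1)\e^{-d_1/200}\le1/8 .
\]

Now consider a failure caused by $\tilde s_j$ in window $j$. Condition on the seed, on $(\bm u_i,\bm v_i)_{i<j}$, and on the vectors received before this window. The key $\bm v_j$ remains uniform. Let $\bm Y$ consist of the vectors received in the window, except for the last one. The queries of the devices $k>n_j$ in the window are functions of $\bm Y$ that do not involve $\bm v_j$. Let $E_{\bm v}$ be the set of values of $\bm Y$ for which one of these queries has $s_{\bm v}(\bm z_0/\ell_j)>0.1$.

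Let $\mathsf P_{\bm v}$ be the law of $\bm Y$ given $\bm v_j=\bm v$. Let $\mathsf P'$ be its law when the devices $k\le n_j$ use the zero loss instead. Since $\mathsf P'$ does not depend on $\bm v$,
\begin{equation}\label{B4}
\E_{\bm v}\,\mathsf P'(E_{\bm v})\le NQT\,\e^{-d_0/200}.
\end{equation}

Fix any history and replace the loss of one device $k$. Given the private randomness, the mean of $\bm y(t)$ moves by at most $2|h_k|\sqrt{P_k}$. By F1 and F2, the two laws of $\bm y(t)$ are $(2|h_k|\sqrt{P_k}/\sigma)$-close. They are also $\mu_k$-close by admissibility, and hence $(2a_k/\sigma)$-close. Replacing the losses of devices $1,\dots,n_j$ one at a time shows that the one-round conditional laws under $\mathsf P_{\bm v}$ and $\mathsf P'$ are $(2A_{n_j}/\sigma)$-close. Applying F3 round by round,
\begin{equation}\label{B5}
\E_{\mathsf P'}\left[\left(\frac{d\mathsf P_{\bm v}}{d\mathsf P'}\right)^2\right]\le\exp\left(\frac{4(T_j-1)A_{n_j}^2}{\sigma^2}\right)\le\e^{d_0/400}.
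\end{equation}
By (\ref{B4}), (\ref{B5}) and the Cauchy-Schwarz inequality,
\[
\E_{\bm v}\,\mathsf P_{\bm v}(E_{\bm v})\le\sqrt{NQT}\,\e^{-d_0/800}\le\frac1{8I}.
\]

Summing over the windows, the auxiliary run fails with probability at most $1/4$. By (\ref{B3}), the optimality gap of the true run, averaged over the hidden vectors, is at least $\frac34c\,\delta$. The same bound holds for some fixed choice of these vectors. Since $\delta=G(CT)$, this proves Theorem \ref{lower}.\hfill$\blacksquare$

\end{document}
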